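\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Finite-Horizon Sampling Thresholds for Tensor-Valued Dynamical Systems}
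\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an $m\times p\times n$ tensor that evolves under the t-product and is observed for $T$ time steps on a fixed Bernoulli mask of rate $\alpha$. Chung, Huang and Wang proved a recovery guarantee for diagonalizable dynamics when $T$ is at least the number of distinct eigenvalues, which is typically $mn$. We lower the required horizon to $m$. In terms of their incoherence-to-conditioning ratio $\mu$ and the largest aggregated multiplicity $d$, the rate
\[
\alpha\ \ge\ \mu\max\Big\{\frac{d}{mn},\frac1{T-m+1}\Big\}\log\frac{pmn}{\varepsilon}
\]
gives unique recovery with probability $1-\varepsilon$, wherever the eigenvalues lie. If the Fourier-domain slices are normal, every $T\ge1$ is allowed and $T-m+1$ may be replaced by $T$.

The main tool is a structure theorem: after a delay of at most $m-1$ steps, invariant subspaces are the worst obstructions to recovery. For every tensor operator, with no assumption of diagonalizability or incoherence, it determines the critical sampling rate at each $T\ge2m$ up to one logarithmic factor. We also prove a finite-horizon Gram matrix estimate for temporally filtered data. Explicit systems show that the delay, the factor $\mu$, the logarithm and its leading constant are all needed.
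\end{abstract}

\section{Introduction}

A sensor network that monitors a temperature or velocity field is limited in two ways: it has few sensors, and it records for a short time. Dynamical sampling \cite{LV,ADK,ACMT} describes how a known evolution law lets one of these resources replace the other. For fields stored as third-order arrays, the papers \cite{WCH,CHW} use the model
\begin{equation}\label{eq:model}
\Xcal_t=\Acal^t*\Xcal,\qquad
\Psi_\Xcal=\big\{[\Xcal_t]_{i,j,k}:(i,j,k)\in\Omega,\ 0\le t<T\big\}.
\end{equation}
Here $\Acal\in\C^{m\times m\times n}$ is known, $\Xcal\in\C^{m\times p\times n}$ is unknown, and $*$ is the t-product \cite{KM}. We call the mask $\Omega\subseteq[m]\times[p]\times[n]$ \emph{recovering at horizon $T$} if $\Xcal\mapsto\Psi_\Xcal$ is injective. A \emph{Bernoulli mask of rate $\alpha$} contains each index independently with probability $\alpha$, and does not change with time.

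Chung, Huang and Wang \cite[Theorem 4.2]{CHW} proved the following. Suppose that the Fourier-domain frontal slices of $\Acal$ are diagonalizable, and let $\Lambda$ be the set of all their eigenvalues. For $\eta,\varepsilon\in(0,1)$, a Bernoulli mask is recovering with probability at least $1-\varepsilon$ provided that
\begin{equation}\label{eq:CHW}
T\ge|\Lambda|\qquad\text{and}\qquad
\alpha\ge\max_{\lambda\in\Lambda}\frac{3R_\lambda}{\eta^2\gamma_{\lambda,\min}}\log\frac{d_\lambda p|\Lambda|}{\varepsilon}.
\end{equation}
The number $d_\lambda$ is the multiplicity of $\lambda$ summed over the slices. The other parameters are recalled in Section~\ref{sec:prelim}. They satisfy $R_\lambda/\gamma_{\lambda,\min}\le\mu d_\lambda/(mn)$, where $\mu\ge1$ measures the incoherence and conditioning of the eigenspaces.

The first condition in \eqref{eq:CHW} lets each sensor separate all the eigenvalues by itself. It is demanding, since a typical tensor has $|\Lambda|=mn$. For comparison, the real-data experiments in \cite{CHW} have $mn\approx3600$ and $T=6$. Counting equations forces only $\alpha\gtrsim1/T$, and counting within an eigenspace forces $\alpha\gtrsim d/(mn)$, where $d=\max_\lambda d_\lambda$. Our goal is to decide when these two counts are also sufficient.

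We show that, for the same class of operators, \eqref{eq:CHW} can be replaced by
\begin{equation}\label{eq:intro1}
T\ge m\qquad\text{and}\qquad
\alpha\ge\mu\max\Big\{\frac d{mn},\frac1{T-m+1}\Big\}\log\frac{pmn}\varepsilon .
\end{equation}
When the slices are normal, the condition on the horizon disappears, and it is enough that
\begin{equation}\label{eq:intro2}
\alpha\ge\mu\max\Big\{\frac d{mn},\frac1T\Big\}\log\frac{pmn}\varepsilon .
\end{equation}
The delay in \eqref{eq:intro1} is a real feature of non-normal dynamics. There are operators with $d=1$ and $\mu$ arbitrarily close to $1$ for which every recovering mask at horizon $T\le m/2$ contains more than half of the entries.

The argument has three parts. We first attach to the dynamics a deterministic quantity $\sigma_T$, its strength, which measures how many times the sensors together cover each subspace of states. Most of the work lies in computing $\sigma_T$ from spectral data when no sensor can invert the Vandermonde system. We then pass from strength to probability by a known argument for polymatroids. Finally, we show that $\sigma_T$ also controls the concentration of a filtered Gram matrix.

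\subsection{Related work}

\noindent\textbf{Classical and tensor-valued dynamical sampling.}
Aldroubi, Cabrelli, Molter and Tang \cite{ACMT} characterized recovering sets in finite dimensions when enough time samples are available, and Tang \cite{Tang} studied small sensor sets for convolution operators. Wang, Cai and Huang \cite{WCH} introduced \eqref{eq:model}, pointed out the role of the product $\alpha T$, and observed short-horizon recovery numerically. The closest work to ours is \cite{CHW}, from which we take the aggregated eigenspaces and their parameters. For $T<|\Lambda|$ it gives an algebraic reformulation of the rank condition \cite[Theorem 3.3]{CHW}, but no sufficient sampling rate. Its treatment of Jordan blocks is deterministic.

\medskip\noindent\textbf{Randomized sensor selection.}
Huang, Needell and Tang \cite{HNT} and Bopardikar \cite{Bop} apply matrix concentration to finite-horizon Gramians with fixed random sensors; see \cite{GH} for affine systems. They approximate the unfiltered Gramian, which is a stronger conclusion than injectivity. Their sample sizes are expressed through coherences of the trajectories. These depend on the positions of the eigenvalues, and return to their values at $T=1$ as the operator tends to the identity. In contrast, \eqref{eq:intro1} and \eqref{eq:intro2} do not involve the positions of the eigenvalues. Block Krylov matrices with Gaussian starting vectors, which correspond to dense sensors, are studied in \cite{CEMMR}. Proposition~\ref{prop:delay} shows an obstruction that is specific to coordinate sensors.

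\medskip\noindent\textbf{Submodularity and scaling.}
The relation between strength and random spanning sets is due to C\u alinescu, Chekuri and Vondr\'ak \cite{CCV}; see also \cite[Lemma 2]{CCZ}. Proposition~\ref{prop:prob} is a version of their result. The proof of Theorem~\ref{thm:reduction} builds on two standard facts: the smallest maximizer of a supermodular function inherits its symmetries, as in the Harder--Narasimhan filtration \cite{HN}, and it moves monotonically with a parameter \cite{Topkis}. We apply these facts to sliding time windows. Theorem~\ref{thm:short} uses the radial isotropic position of Barthe \cite{Barthe} and Forster \cite{Forster}. The filters in Theorem~\ref{thm:gram} come from a Gaussian variational problem of Brascamp--Lieb type \cite{BCCT}. We prove the forms of these tools that we need.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:reduction} shows, for every $\Acal$, that the strength is determined by invariant subspaces up to a delay of at most $m-1$ steps. Theorem~\ref{thm:short} gives a bound without delay in terms of left and right eigenvectors.
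\item Theorem~\ref{thm:main}, the main result, contains \eqref{eq:intro1} and \eqref{eq:intro2}, allows Jordan blocks, and implies the recovery guarantee \eqref{eq:CHW} with $1$ in place of $3/\eta^2$. Corollary~\ref{cor:threshold} locates the critical rate of every tensor operator, for $T\ge2m$, up to a logarithmic factor.
\item Theorem~\ref{thm:gram} gives a Gram matrix bound for every operator and every horizon.
\item Propositions~\ref{prop:shift}--\ref{prop:delay} and Example~\ref{ex:mu} show that the bounds are sharp.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:det} states the deterministic results, Section~\ref{sec:rand} the sampling thresholds, and Section~\ref{sec:stab} the Gram estimate. Section~\ref{sec:sharp} presents the extremal systems. After the conclusion, Section~\ref{sec:proofs} collects the proofs.

\section{Preliminaries and notation}\label{sec:prelim}

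Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi_E$ is the orthogonal projection onto $E$. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering\small
\caption{Recurring symbols.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$\Gamma$, $N$ & Sites $[m]\times[n]$ of one lateral slice, and their number $mn$\\
$\M$, $\widehat A_s$ & Block circulant matrix of $\Acal$, and Fourier-domain frontal slices\\
$O_x$ & Map from a state to its $T$ samples at the site $x$\\
$q$, $\nu$ & Largest minimal-polynomial degree of a slice, and that of $\M$\\
$E_\lambda$, $d_\lambda$, $d$ & Aggregated eigenspace, its dimension, and $\max_\lambda d_\lambda$\\
$\beta$, $\bar\mu$, $\mu$ & Incoherence parameters, see \eqref{eq:beta} and \eqref{eq:mu}\\
$\sigma_T$, $\tau_T$ & Strength and spectral strength, see \eqref{eq:sigma} and \eqref{eq:tau}\\
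\bottomrule
\end{tabular}
\end{table}

\subsection{The lifted system and its Fourier slices}

Put $\Gamma=[m]\times[n]$ and $N=mn$. We identify a lateral slice with a vector in $\C^N=\C^n\otimes\C^m$, so that the site $x=(i,k)$ has coordinate vector $e_x=e_k\otimes e_i$. Let $\M$ be the block circulant matrix whose $(k,k')$ block is $[\Acal]_{:,:,k-k'+1}$, with the last index read modulo $n$. By the definition of the t-product, $\Acal$ acts on each lateral slice as $\M$.

With $\omega_n=e^{2\pi\mathrm i/n}$, define
\[
f_s=n^{-1/2}\big(\omega_n^{(s-1)(k-1)}\big)_{k\in[n]},\qquad
\widehat A_s=\sum_{k=1}^n\omega_n^{-(s-1)(k-1)}[\Acal]_{:,:,k},\qquad s\in[n].
\]
Then
\begin{equation}\label{eq:fourier}
\M(f_s\otimes v)=f_s\otimes\widehat A_sv,\qquad v\in\C^m .
\end{equation}
Every choice of $\widehat A_1,\dots,\widehat A_n$ comes from a tensor. Let $q$ be the largest degree of the minimal polynomials of these matrices, and let $\nu$ be the degree of the minimal polynomial of $\M$. Always $q\le m$, whereas $\nu$ may equal $mn$. In the diagonalizable case $\nu=|\Lambda|$.

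For $x\in\Gamma$ and a subspace $V\subseteq\C^N$, set
\[
O_xu=\big(e_x^*\M^tu\big)_{0\le t<T}\in\C^T,\qquad \rk_x(V,T)=\dim O_xV .
\]
Write $\Omega_j=\{(i,k):(i,j,k)\in\Omega\}$ and $\Ncal_j=\bigcap_{x\in\Omega_j}\ker O_x$. The mask is recovering exactly when $\Ncal_j=\{0\}$ for all $j\in[p]$.

\subsection{Aggregated eigenspaces and incoherence}

For $\lambda\in\Lambda$, let $\nu_\lambda$ be the size of the largest Jordan block of $\M$ at $\lambda$, and put
\[
E_{\lambda,r}=\ker(\M-\lambda I)\cap\ran(\M-\lambda I)^r,\qquad 0\le r<\nu_\lambda .
\]
The dimension of $E_{\lambda,r}$ is the number of Jordan blocks at $\lambda$ of size greater than $r$. Hence
\begin{equation}\label{eq:dimsum}
\sum_{\lambda,r}\dim E_{\lambda,r}=N .
\end{equation}
We write $E_\lambda=E_{\lambda,0}$ and $d_\lambda=\dim E_\lambda$. The support $\supp F$ of a subspace $F$ is the set of sites at which some vector of $F$ is nonzero. Define
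\begin{equation}\label{eq:beta}
\beta(E)=\max_{\{0\}\ne F\subseteq E}\frac{\dim F}{|\supp F|},\qquad
\beta=\max_{\lambda}\beta(E_\lambda),\qquad
\bar\mu=\sum_{\lambda,r}\beta(E_{\lambda,r}).
\end{equation}
These quantities exist for every $\Acal$ and involve no choice of basis.

Now suppose that $\widehat A_s=U_sD_sU_s^{-1}$ with $D_s$ diagonal. For normal slices we always take $U_s$ unitary. Following \cite{CHW}, let $\mathcal I_\lambda$ be the set of slices having the eigenvalue $\lambda$. Let $U_{\lambda,s}\in\C^{m\times m_{\lambda,s}}$ consist of the corresponding columns of $U_s$, and $W_{\lambda,s}$ of the corresponding rows of $U_s^{-1}$. The parameters of \cite{CHW} are
\begin{gather*}
R_\lambda=\frac1n\max_i\sum_{s\in\mathcal I_\lambda}\|U_{\lambda,s}^*e_i\|^2,\qquad
\gamma_{\lambda,\min}=\min_{s\in\mathcal I_\lambda}\lambda_{\min}(U_{\lambda,s}^*U_{\lambda,s}),\\
\mu_\lambda=\max_{s\in\mathcal I_\lambda}\frac m{m_{\lambda,s}}\max_i\|U_{\lambda,s}^*e_i\|^2 .
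\end{gather*}
We also set
\begin{equation}\label{eq:mu}
\mu=\max_\lambda\frac{\mu_\lambda}{\gamma_{\lambda,\min}},\qquad
L_\lambda=\frac1n\max_i\sum_{s\in\mathcal I_\lambda}\|W_{\lambda,s}e_i\|^2,\qquad
\ell_\lambda=\sqrt{R_\lambda L_\lambda}.
\end{equation}
Let $\bU_\lambda\in\C^{N\times d_\lambda}$ have column blocks $f_s\otimes U_{\lambda,s}$, and let $\bW_\lambda\in\C^{d_\lambda\times N}$ have row blocks $f_s^*\otimes W_{\lambda,s}$, for $s\in\mathcal I_\lambda$. Then $E_\lambda=\ran\bU_\lambda$ and
\begin{equation}\label{eq:biorth}
\bW_{\lambda'}\bU_\lambda=\begin{cases}I,&\lambda'=\lambda,\\0,&\lambda'\ne\lambda,\end{cases}\qquad
\max_x\|\bU_\lambda^*e_x\|^2=R_\lambda,\qquad
\max_x\|\bW_\lambda e_x\|^2=L_\lambda .
\end{equation}

\begin{lemma}\label{lem:compare}
Every nonzero subspace $E$ satisfies $\dim E/N\le\beta(E)\le\max_x\|\Pi_Ee_x\|^2$. In particular $\beta\ge d/N$ and $\bar\mu\ge1$. If the slices are diagonalizable, then
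\[
\beta(E_\lambda)\le\frac{R_\lambda}{\gamma_{\lambda,\min}}\le\frac{\mu d_\lambda}N,\qquad
\beta\le\frac{\mu d}N,\qquad\bar\mu\le\mu .
\]
If they are normal, then also $\ell_\lambda=R_\lambda\le\mu d_\lambda/N$.
\end{lemma}

\section{Deterministic identifiability: strength on a finite horizon}\label{sec:det}

\subsection{Subspace obstructions and spectral strength}

A recovering mask must distinguish the states in each subspace $V$, so it satisfies
\begin{equation}\label{eq:count}
\sum_{x\in\Omega_j}\rk_x(V,T)\ge\dim V,\qquad j\in[p].
\end{equation}
The subspace for which this is hardest on average defines the \emph{strength}
\begin{equation}\label{eq:sigma}
\sigma_T=\min_{V\ne\{0\}}\frac1{\dim V}\sum_{x\in\Gamma}\rk_x(V,T).
\end{equation}
The samples at time $0$ alone give $\sigma_T\ge1$.

The ranks are easy to describe on an $\M$-invariant subspace $Y$. Let $\rho_x(Y)$ be the least degree of a monic polynomial $g$ such that $e_x^*g(\M)$ vanishes on $Y$. The first $\rho_x(Y)$ of the functionals $e_x^*\M^t|_Y$ are independent, and by invariance they span the later ones. Thus $\rk_x(Y,T)=\min\{T,\rho_x(Y)\}$. Restricting \eqref{eq:sigma} to invariant subspaces gives the \emph{spectral strength}
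\begin{equation}\label{eq:tau}
\tau_T=\min_{Y\ne\{0\},\ \M Y\subseteq Y}\frac1{\dim Y}\sum_{x\in\Gamma}\min\{T,\rho_x(Y)\}.
\end{equation}
In particular $\sigma_T\le\tau_T$ for all $T$.

\begin{proposition}\label{prop:tau}
For every $\Acal$ and every $T\ge1$,
\begin{equation}\label{eq:taubounds}
\max\Big\{\beta,\frac1T\Big\}\le\frac1{\tau_T}\le\max\Big\{\beta,\frac{\bar\mu}T\Big\}.
\end{equation}
If the slices are diagonalizable, then
\begin{equation}\label{eq:taudiag}
\tau_T=\min_{(F_\lambda)}\frac{\sum_{x\in\Gamma}\min\big\{T,\ \#\{\lambda:x\in\supp F_\lambda\}\big\}}{\sum_\lambda\dim F_\lambda},
\end{equation}
where the minimum is over families of subspaces $F_\lambda\subseteq E_\lambda$ that are not all zero.
\end{proposition}

Formula \eqref{eq:taudiag} involves the aggregated eigenspaces but not the values of the eigenvalues. It says that each sensor supplies one equation for each eigenvalue that it sees, up to a total of $T$.

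\subsection{Reduction to invariant subspaces}

For $T<\nu$ the null spaces $\Ncal_j$ need not be invariant, and $\sigma_T$ can be far smaller than $\tau_T$. The next theorem bounds the duration of this effect.

\begin{theorem}\label{thm:reduction}
For every $\Acal\in\C^{m\times m\times n}$ and every $T\ge q$,
\[
\Big(1-\frac{q-1}T\Big)\tau_T\ \le\ \tau_{T-q+1}\ \le\ \sigma_T\ \le\ \tau_T .
\]
\end{theorem}

The delay $q-1\le m-1$ is independent of $n$. A given mask couples the Fourier slices, but the sum in \eqref{eq:sigma} is unchanged by cyclic shifts of the third mode. This symmetry produces an extremal subspace that splits along the slices, and $q$ steps suffice to generate its invariant hull. Thus the aggregated eigenspaces of \cite{CHW} govern the sampling rate, while the individual slices govern the delay.

\subsection{Bounds without a delay}

When the left eigenvectors are also spread out, we can treat all horizons.

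\begin{theorem}\label{thm:short}
Suppose that the slices are diagonalizable. Then, for every $T\ge1$,
\[
\frac1{\sigma_T}\le\max\Big\{\max_\lambda\ell_\lambda,\ \frac1T\sum_\lambda\ell_\lambda\Big\}.
\]
In particular, for normal slices,
\begin{equation}\label{eq:normal}
\frac1\mu\min\Big\{T,\frac Nd\Big\}\le\sigma_T\le\min\Big\{T,\frac Nd\Big\}.
\end{equation}
\end{theorem}

The DFT eigenbasis of \cite[Example 4.3]{CHW}, which describes two-dimensional circular convolutions, has $\mu=1$. For these operators \eqref{eq:normal} gives the exact value $\sigma_T=\min\{T,N/d\}$.

\section{Random sampling thresholds}\label{sec:rand}

\subsection{From strength to probability}

Let $P_T(\alpha)$ be the probability that a Bernoulli mask of rate $\alpha\in[0,1]$ is recovering at horizon $T$. The following is the polymatroid sampling principle of \cite{CCV} in our setting.

\begin{proposition}\label{prop:prob}
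For every $\Acal$, $T$ and $\alpha$, we have $\E\dim\Ncal_j\le N(1-\alpha)^{\sigma_T}$ for each $j$, and
\[
1-pN(1-\alpha)^{\sigma_T}\le P_T(\alpha)\le(\alpha\sigma_T)^p .
\]
\end{proposition}

\subsection{The finite-horizon recovery guarantee}

\begin{theorem}\label{thm:main}
Let $\Acal\in\C^{m\times m\times n}$ and $\varepsilon\in(0,1)$. A Bernoulli mask of rate $\alpha$ is recovering at horizon $T$ with probability at least $1-\varepsilon$ in each of the following cases.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\Acal$ is arbitrary, $T\ge q$, and
\[
\alpha\ge\max\Big\{\beta,\frac{\bar\mu}{T-q+1}\Big\}\log\frac{pN}\varepsilon .
\]
\item The slices are diagonalizable, $T\ge1$ is arbitrary, and
\[
\alpha\ge\max\Big\{\max_\lambda\ell_\lambda,\ \frac1T\sum_\lambda\ell_\lambda\Big\}\log\frac{pN}\varepsilon .
\]
\item $\Acal$ is arbitrary, $T\ge\nu$, and
\[
\alpha\ge\max_\lambda\ \beta(E_\lambda)\log\frac{d_\lambda p|\Lambda|}\varepsilon .
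\]
\end{enumerate}
Conversely, for every $\Acal$ and $T$, recovery with probability at least $1-\varepsilon$ requires
\[
\alpha\ge\frac{1-\varepsilon}{\tau_T}\ge(1-\varepsilon)\max\Big\{\beta,\frac1T\Big\}.
\]
\end{theorem}

By Lemma~\ref{lem:compare} and $q\le m$, part (i) implies \eqref{eq:intro1} and part (ii) implies \eqref{eq:intro2}. Part (iii) shows that nothing is lost at long horizons: it implies recovery under \eqref{eq:CHW} with the factor $3/\eta^2$ removed.

The theorem also reduces the total amount of data. Suppose that the slices are diagonalizable, that $2m\le T\le N/d$, and that the rate in \eqref{eq:intro1} is at most $1$. At that rate the expected number of scalar samples is at most $2\mu\,pN\log(pN/\varepsilon)$, for $pN$ unknowns. Condition \eqref{eq:CHW} requires at least $3pd|\Lambda|\log(dp|\Lambda|/\varepsilon)$ samples in expectation. For bounded $\mu$, this is larger by a factor of order $n$ when one eigenvalue has multiplicity $n/2$ and the others are simple.

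Without any incoherence, the spectral strength still locates the threshold. Let $\alpha_\varepsilon(T)$ be the smallest $\alpha$ with $P_T(\alpha)\ge1-\varepsilon$.

\begin{corollary}\label{cor:threshold}
For every $\Acal\in\C^{m\times m\times n}$ and every $T\ge2q$, in particular for $T\ge2m$,
\[
\frac{1-\varepsilon}{\tau_T}\le\alpha_\varepsilon(T)\le\frac2{\tau_T}\log\frac{pN}\varepsilon .
\]
\end{corollary}

In view of \eqref{eq:taudiag}, two diagonalizable systems with the same aggregated eigenspaces have the same critical rate, up to a logarithmic factor, at every horizon $T\ge2m$.

\section{Recovery stability and temporal filtering}\label{sec:stab}

Theorem 4.2 of \cite{CHW} also bounds from below the Gram matrices obtained after each sensor has inverted the Vandermonde system. That inverse does not exist for $T<|\Lambda|$, but other temporal filters can take its place.

\begin{theorem}\label{thm:gram}
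For every $\Acal$ and $T$ there are positive definite matrices $H_x\preceq I_T$, $x\in\Gamma$, depending only on $\Acal$ and $T$, with the following property. Put
\[
\Sigma=\sum_{x\in\Gamma}O_x^*H_x^2O_x,\qquad G^j=\sum_{x\in\Omega_j}O_x^*H_x^2O_x .
\]
Then $\Sigma\succ0$. If $\eta,\varepsilon\in(0,1)$ and $\Omega$ is a Bernoulli mask of rate
\[
\alpha\ge\frac3{\eta^2\sigma_T}\log\frac{pN}\varepsilon,
\]
then, with probability at least $1-\varepsilon$, we have $G^j\succeq(1-\eta)\alpha\Sigma$ for all $j\in[p]$. On this event, given noisy data $y_x=O_xu+\zeta_x$ for $x\in\Omega_j$, the minimizer $\widetilde u$ of $v\mapsto\sum_{x\in\Omega_j}\|H_x(O_xv-y_x)\|^2$ satisfies
\[
\|\Sigma^{1/2}(\widetilde u-u)\|^2\le\frac1{(1-\eta)\alpha}\sum_{x\in\Omega_j}\|H_x\zeta_x\|^2 .
\]
\end{theorem}

By the results of Section~\ref{sec:det}, the hypothesis holds at $3/\eta^2$ times the rates in Theorem~\ref{thm:main}(i) and (ii).

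The error here is measured in the norm defined by $\Sigma$, and we do not claim a Euclidean condition number. No such bound can follow from our hypotheses. Indeed, replacing $\M$ by $I+\delta\M$ with $\delta\ne0$ changes neither the eigenspaces nor the recovering masks. As $\delta\to0$, however, the stacked observation matrix of slice $j$ tends to a matrix of rank $|\Omega_j|$.

\section{Sharpness examples}\label{sec:sharp}

\subsection{The logarithm and its constant}

Identify the site $(i,k)$ with $(i-1)+m(k-1)\in\mathbb Z_N$. For $a\in\mathbb Z_N$, the character $\chi_a(x)=N^{-1/2}e^{2\pi\mathrm iax/N}$ has the form $f_s\otimes v$, where $s-1\equiv a\pmod n$ and all entries of $v$ have modulus $m^{-1/2}$. Hence each matrix that is diagonal in the basis $(\chi_a)$ is the matrix $\M$ of a tensor with normal slices and $\mu=1$.

\begin{proposition}[Transport]\label{prop:shift}
Let $d$ divide $N$, let $(\M u)(x)=u(x+d)$, and put $\sigma=\min\{T,N/d\}$. Then every eigenvalue has multiplicity $d$, $\sigma_T=\sigma$, and
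\[
\E\dim\Ncal_j=N(1-\alpha)^{\sigma},\qquad
P_T(\alpha)\le\exp\Big(-\frac{pN}{2\sigma}(1-\alpha)^\sigma\Big).
\]
\end{proposition}

The expectation bound in Proposition~\ref{prop:prob} is therefore attained for all $\alpha$ and $T$. Now let $pN\to\infty$ with $\sigma/\log(pN)\to\infty$ and $\log\sigma=o(\log(pN))$. For fixed $\delta\in(0,1)$, the rate $\alpha=(1-\delta)\sigma^{-1}\log(pN)$ gives $(1-\alpha)^\sigma=(pN)^{-1+\delta+o(1)}$, so $P_T(\alpha)\to0$. Thus the leading constant in \eqref{eq:intro2} cannot be lowered. Taking $m=o(T)$ gives the same conclusion for \eqref{eq:intro1}.

\begin{proposition}[Generic eigenvalues]\label{prop:generic}
Fix $T$ and let $\M\chi_a=\lambda_a\chi_a$. For all $(\lambda_a)\in\C^N$ outside a proper algebraic subset, a mask is recovering at horizon $T$ if and only if $T|\Omega_j|\ge N$ for every $j$.
\end{proposition}

Take $p=1$, $T=\lceil\sqrt N\rceil$ and $N$ large. By Chebyshev's inequality, the generic system has $\alpha_{1/2}(T)\le2/T$. The transport system with $d=1$ has the same eigenspaces, and its threshold is of order $(\log N)/T$. So both ends of Corollary~\ref{cor:threshold} occur up to constants, and no function of the eigenspaces can close the logarithmic gap.

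\subsection{The delay and the incoherence factor}

\begin{proposition}\label{prop:delay}
Let $m\ge2$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $n\ge1$ and $\delta>0$, and let $\Lambda$ be any set of $mn$ nonzero complex numbers. There is a tensor with diagonalizable slices, spectrum $\Lambda$, $d=1$ and $\mu\le1+\delta$, such that every mask recovering at a horizon $T\le m$ satisfies
\[
|\Omega_j|\ge(m-T+1)\,n,\qquad j\in[p].
\]
\item There is a tensor with $n=2$, $q=m$ and $\sigma_m<\tau_2$. Thus $\tau_{T-q+1}$ cannot be replaced by $\tau_{T-q+2}$ in Theorem~\ref{thm:reduction}.
\end{enumerate}
\end{proposition}

Take $\delta\in(0,1)$ in part (i). At horizons $T\le(1-\delta)m$, more than a fraction $\delta$ of the entries must be sampled, however they are chosen. At horizons $T\ge(1+\delta)m$, a random mask of rate $2\log(pN/\varepsilon)/(\delta m)$ suffices by \eqref{eq:intro1}. So $m$ is the correct critical horizon for the class of operators considered in \cite{CHW}.

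\begin{example}[Localized eigenvectors]\label{ex:mu}
Fix $1\le h\le m$, and give all slices the same eigenvectors: the $h$ normalized Fourier vectors supported on the first $h$ coordinates, and the vectors $(e_a+e_1+\dots+e_h)/\sqrt{h+1}$ for $h<a\le m$. Choose $N$ distinct eigenvalues. Then $\mu=m/h$. A site $(i,k)$ with $i>h$ lies in the support of exactly $n$ of the eigenspaces. Taking $F_\lambda=E_\lambda$ in \eqref{eq:taudiag} gives
\[
\tau_T\le\frac{hnT+(m-h)n^2}{mn}\le\frac T\mu+n .
\]
For $T\ge\mu n$, the converse in Theorem~\ref{thm:main} yields $\alpha_\varepsilon(T)\ge(1-\varepsilon)\mu/(2T)$. The temporal term in \eqref{eq:intro1} must therefore carry the factor $\mu$.
\end{example}

\section{Conclusion}

Random dynamical sampling under the t-product does not require each sensor to separate the whole spectrum. After a delay set by a single Fourier slice, the critical rate is $1/\tau_T$ up to a logarithm, and for incoherent eigenspaces $1/\tau_T$ is of order $\max\{d/(mn),1/T\}$. For incoherent normal slices there is no delay.

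Two questions remain. For $T<q$ and badly conditioned or defective slices, Proposition~\ref{prop:prob} expresses the threshold through $\sigma_T$, but we have no spectral formula for that quantity. It would also be useful to know which eigenvalue configurations give a bounded Euclidean condition number at the rates found here.

\section{Proofs of the main results}\label{sec:proofs}

We treat the deterministic statements first, then the probabilistic ones, and finally the examples.

\subsection{Proof of Lemma \ref{lem:compare}}

The choice $F=E$ gives $\beta(E)\ge\dim E/N$. Together with \eqref{eq:dimsum}, this gives $\beta\ge d/N$ and $\bar\mu\ge1$. For $F\subseteq E$,
\[
\dim F=\sum_{x\in\supp F}\|\Pi_Fe_x\|^2\le|\supp F|\,\max_x\|\Pi_Ee_x\|^2,
\]
which is the upper bound on $\beta(E)$.

In the diagonalizable case, $\bU_\lambda^*\bU_\lambda$ is block diagonal with blocks $U_{\lambda,s}^*U_{\lambda,s}$. Therefore
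\[
\Pi_{E_\lambda}=\bU_\lambda(\bU_\lambda^*\bU_\lambda)^{-1}\bU_\lambda^*\preceq\gamma_{\lambda,\min}^{-1}\bU_\lambda\bU_\lambda^*,
\]
and \eqref{eq:biorth} gives $\beta(E_\lambda)\le R_\lambda/\gamma_{\lambda,\min}$. From the definitions, $R_\lambda\le n^{-1}\sum_s\mu_\lambda m_{\lambda,s}/m=\mu_\lambda d_\lambda/N$. Taking the maximum and the sum over $\lambda$ bounds $\beta$ and $\bar\mu$. If each $U_s$ is unitary, then $W_{\lambda,s}=U_{\lambda,s}^*$, so $L_\lambda=R_\lambda$ and $\gamma_{\lambda,\min}=1$. \qed

\subsection{Proof of Proposition \ref{prop:tau}}

Taking $Y=\C^N$ in \eqref{eq:tau} gives $\tau_T\le T$. A subspace $F\subseteq E_\lambda$ is invariant, and $\rho_x(F)$ is $1$ on $\supp F$ and $0$ elsewhere. Hence $\tau_T\le1/\beta$. This proves the first inequality in \eqref{eq:taubounds}.

For the second, let $Y$ be invariant and put
\[
F_{\lambda,r}=\ker(\M-\lambda I)\cap(\M-\lambda I)^rY\subseteq E_{\lambda,r}.
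\]
Formula \eqref{eq:dimsum}, applied to $\M|_Y$, gives $\sum_{\lambda,r}\dim F_{\lambda,r}=\dim Y$. We claim that
\begin{equation}\label{eq:rho}
\rho_x(Y)\ge\#\{(\lambda,r):x\in\supp F_{\lambda,r}\}.
\end{equation}
Let $g$ be monic of degree $\rho_x(Y)$ with $e_x^*g(\M)=0$ on $Y$. Fix $\lambda$ and write $g(z)=(z-\lambda)^bg_1(z)$ with $g_1(\lambda)\ne0$. If $x\in\supp F_{\lambda,r}$, there is $y\in Y$ such that $u=(\M-\lambda I)^ry$ lies in $E_\lambda$ and $e_x^*u\ne0$. If $r\ge b$, then
\[
0=e_x^*g(\M)(\M-\lambda I)^{r-b}y=e_x^*g_1(\M)u=g_1(\lambda)\,e_x^*u,
\]
which is impossible. So $r<b$, and at most $b$ values of $r$ occur for this $\lambda$. Summing over $\lambda$ proves \eqref{eq:rho}.

Set $\theta=\min\{1/\beta,T/\bar\mu\}$ and $w_{\lambda,r}=\theta\beta(E_{\lambda,r})$. Since $E_{\lambda,r}\subseteq E_\lambda$, each weight is at most $1$, and their sum is at most $T$. With \eqref{eq:rho} this gives
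\[
\min\{T,\rho_x(Y)\}\ge\sum_{(\lambda,r):\,x\in\supp F_{\lambda,r}}w_{\lambda,r}.
\]
Summing over $x$, we obtain
\[
\sum_x\min\{T,\rho_x(Y)\}\ge\theta\sum_{\lambda,r}\beta(E_{\lambda,r})\,|\supp F_{\lambda,r}|\ge\theta\sum_{\lambda,r}\dim F_{\lambda,r}=\theta\dim Y .
\]
Thus $\tau_T\ge\theta$.

If $\M$ is diagonalizable, its invariant subspaces are the sums $Y=\bigoplus_\lambda F_\lambda$ with $F_\lambda\subseteq E_\lambda$. The polynomial $\prod_{\lambda:\,x\in\supp F_\lambda}(z-\lambda)$ shows that \eqref{eq:rho} is then an equality. This proves \eqref{eq:taudiag}. \qed

\subsection{Proof of Theorem \ref{thm:reduction}}

Put $T'=T-q+1$. We have already seen that $\sigma_T\le\tau_T$. The inequality $\min\{T',\rho\}\ge(T'/T)\min\{T,\rho\}$ gives $\tau_{T'}\ge(T'/T)\tau_T$. It remains to prove $\tau_{T'}\le\sigma_T$. We fix $\theta>\sigma_T$ and show that $\tau_{T'}<\theta$.

Replacing $\M$ by $\M+cI$ preserves the block circulant form, the number $q$, the invariant subspaces, and the span of $I,\M,\dots,\M^{t}$ for every $t$. So it preserves both strengths, and we may assume that $\M$ is invertible.

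\medskip\noindent\textbf{Step 1: an inequality for nested time windows.}
For a finite set $J$ of nonnegative integers, let
\[
K_x^J=\{u:e_x^*\M^tu=0\text{ for all }t\in J\},\qquad
\Delta_J(V)=\theta\dim V-\sum_{x\in\Gamma}\big(\dim V-\dim(V\cap K_x^J)\big).
\]
The function $\Delta_J$ takes finitely many values. For $J=\{0,\dots,T-1\}$, the summand equals $\rk_x(V,T)$. We claim that if $J'\subseteq J$, then all subspaces $V,V'$ satisfy
\begin{equation}\label{eq:super}
\Delta_J(V)+\Delta_{J'}(V')\le\Delta_J(V\cap V')+\Delta_{J'}(V+V').
\end{equation}
Indeed, $K_x^J\subseteq K_x^{J'}$. So the spaces $V\cap K_x^J$ and $V'\cap K_x^{J'}$ have intersection $V\cap V'\cap K_x^J$, and their sum lies in $(V+V')\cap K_x^{J'}$. Hence
\[
\dim(V\cap K_x^J)+\dim(V'\cap K_x^{J'})\le\dim(V\cap V'\cap K_x^J)+\dim\big((V+V')\cap K_x^{J'}\big).
\]
Sum over $x$ and use $\dim V+\dim V'=\dim(V\cap V')+\dim(V+V')$ to get \eqref{eq:super}.

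\medskip\noindent\textbf{Step 2: an extremal subspace splits along the Fourier slices.}
From now on $J=\{0,\dots,T-1\}$. The maximum of $\Delta_J$ is positive because $\theta>\sigma_T$. By \eqref{eq:super} with $J'=J$, the intersection of two maximizers is a maximizer. So there is a maximizer $V_*$ contained in all the others, and $V_*\ne\{0\}$.

Let $Z$ be the cyclic shift $(Zu)(i,k)=u(i,k+1)$. It commutes with $\M$ and permutes the coordinates, so it permutes the spaces $K_x^J$. Therefore $ZV_*$ is a maximizer of the same dimension as $V_*$, and $ZV_*=V_*$. The matrix $Z$ is diagonalizable, with eigenspaces $f_s\otimes\C^m$ for the distinct eigenvalues $\omega_n^{s-1}$. It follows that
\[
V_*=\bigoplus_{s=1}^nf_s\otimes V_s\qquad\text{for some subspaces }V_s\subseteq\C^m .
\]
Define
\[
Y=\sum_{a=0}^{q-1}\M^aV_*=\bigoplus_{s=1}^nf_s\otimes\sum_{a=0}^{q-1}\widehat A_s^{\,a}V_s,
\]
where the second equality uses \eqref{eq:fourier}. Each $\widehat A_s^{\,q}$ is a linear combination of lower powers of $\widehat A_s$, so $Y$ is invariant. Since $\M$ is invertible, $\M Y=Y$.

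\medskip\noindent\textbf{Step 3: sliding the shorter window.}
For $0\le a\le q-1$, let $J_a=\{a,\dots,a+T'-1\}\subseteq J$. We have $K_x^{J_a}=\M^{-a}K_x^{J_0}$, and hence
\[
\Delta_{J_a}(V)=\Delta_{J_0}(\M^aV)\qquad\text{for every }V .
\]
Let $V'$ maximize $\Delta_{J_0}$ among the subspaces of $Y$. Because $\M Y=Y$, the space $\M^{-a}V'$ maximizes $\Delta_{J_a}$ among the subspaces of $Y$. As $V_*\subseteq Y$, we get
\[
\Delta_{J_a}(V_*+\M^{-a}V')\le\Delta_{J_a}(\M^{-a}V').
\]
Now \eqref{eq:super}, applied to $J_a\subseteq J$, gives $\Delta_J(V_*\cap\M^{-a}V')\ge\Delta_J(V_*)$. The minimality of $V_*$ forces $V_*\subseteq\M^{-a}V'$.

Thus $\M^aV_*\subseteq V'$ for all $0\le a\le q-1$, which means that $V'=Y$. Consequently
\[
\theta\dim Y-\sum_x\rk_x(Y,T')=\Delta_{J_0}(Y)\ge\Delta_{J_0}(V_*)\ge\Delta_J(V_*)>0,
\]
where the second inequality holds because $K_x^J\subseteq K_x^{J_0}$. Since $Y$ is a nonzero invariant subspace, $\tau_{T'}<\theta$. \qed

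\subsection{Proof of Theorem \ref{thm:short}}

Let $a_\lambda=(1,\lambda,\dots,\lambda^{T-1})^\top$. We first put these vectors in the position of Barthe and Forster \cite{Barthe,Forster}.

\begin{lemma}\label{lem:forster}
Let $\varrho>\max\{\max_\lambda\ell_\lambda,\,T^{-1}\sum_\lambda\ell_\lambda\}$. There is an invertible $H\in\C^{T\times T}$ such that the unit vectors $h_\lambda=Ha_\lambda/\|Ha_\lambda\|$ satisfy $\sum_\lambda\ell_\lambda h_\lambda h_\lambda^*\preceq\varrho I$.
\end{lemma}

\begin{proof}
If $T\ge|\Lambda|$, the vectors $a_\lambda$ are independent, and we choose $H$ to make them orthonormal. Assume $T<|\Lambda|$. Choose $c\in(0,1)$ so that the numbers $w_\lambda=c+(1-c)\ell_\lambda/\varrho$ sum to $T$. Then $0<\ell_\lambda/\varrho\le w_\lambda<1$. For $\xi\in\mathbb R^\Lambda$, put
\[
S(\xi)=\sum_\lambda e^{\xi_\lambda}a_\lambda a_\lambda^*,\qquad
\phi(\xi)=\log\det S(\xi)-\sum_\lambda w_\lambda\xi_\lambda .
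\]
Adding a constant to all entries of $\xi$ does not change $\phi$. So we may normalize the $T$th largest entry to be $0$. Let $\Lambda'$ index the $T$ largest entries. Any $T$ of the vectors $a_\lambda$ form a nonsingular Vandermonde matrix. The Cauchy--Binet formula therefore gives $\det S(\xi)\ge c_0\exp(\sum_{\lambda\in\Lambda'}\xi_\lambda)$, with $c_0>0$ independent of $\xi$. Hence
\[
\phi(\xi)\ge\log c_0+\sum_{\lambda\in\Lambda'}(1-w_\lambda)|\xi_\lambda|+\sum_{\lambda\notin\Lambda'}w_\lambda|\xi_\lambda| ,
\]
and $\phi$ attains its global minimum. At a minimizer, the vanishing of the gradient reads $e^{\xi_\lambda}a_\lambda^*S(\xi)^{-1}a_\lambda=w_\lambda$. With $H=S(\xi)^{-1/2}$ we obtain
\[
\sum_\lambda w_\lambda h_\lambda h_\lambda^*=HS(\xi)H=I .
\]
The lemma follows from $\ell_\lambda\le\varrho w_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Take $\varrho$, $H$ and $h_\lambda$ as in Lemma~\ref{lem:forster}. Multiply $\bU_\lambda$ by $(L_\lambda/R_\lambda)^{1/4}$ and divide $\bW_\lambda$ by the same number. This preserves the first identity in \eqref{eq:biorth}, and now
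\[
\|\bU_\lambda^*e_x\|^2\le\ell_\lambda,\qquad\|\bW_\lambda e_x\|^2\le\ell_\lambda\qquad(x\in\Gamma).
\]
Define block rows, with blocks indexed by $\lambda\in\Lambda$,
\[
\Theta=\big[\|Ha_\lambda\|^{-1}\bU_\lambda\big]_\lambda,\qquad
B_x=\big[h_\lambda e_x^*\bU_\lambda\big]_\lambda,\qquad
C_x=\big[h_\lambda e_x^*\bW_\lambda^*\big]_\lambda .
\]
The matrix $\Theta\in\C^{N\times N}$ is invertible. Since $O_x\bU_\lambda=a_\lambda e_x^*\bU_\lambda$, we have $B_x=HO_x\Theta$. The $(\lambda',\lambda)$ block of $\sum_xC_x^*B_x$ equals $(h_{\lambda'}^*h_\lambda)\bW_{\lambda'}\bU_\lambda$, so
\[
\sum_xC_x^*B_x=I_N .
\]
Moreover, $B_xB_x^*=\sum_\lambda\|\bU_\lambda^*e_x\|^2h_\lambda h_\lambda^*\preceq\varrho I$, and in the same way $C_xC_x^*\preceq\varrho I$. Thus $\|C_x^*B_x\|\le\varrho$.

Given a subspace $V$, let $\Pi$ be the orthogonal projection onto $\Theta^{-1}V$. Then $\rank(B_x\Pi)=\rk_x(V,T)$. The modulus of the trace of a matrix is at most its norm times its rank, so
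\[
\dim V=\tr\Pi=\sum_x\tr(C_x^*B_x\Pi)\le\varrho\sum_x\rk_x(V,T).
\]
Hence $1/\sigma_T\le\varrho$. Letting $\varrho$ decrease proves the first assertion. For normal slices, Lemma~\ref{lem:compare} gives $\max_\lambda\ell_\lambda\le\mu d/N$ and $\sum_\lambda\ell_\lambda\le\mu$, which is the lower bound in \eqref{eq:normal}. The upper bound follows from $\sigma_T\le\tau_T$, \eqref{eq:taubounds} and $\beta\ge d/N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:prob}}

We use a differential form of the argument in \cite{CCV}.

\begin{lemma}\label{lem:decay}
Let $Q_x$, $x\in\Gamma$, be linear maps on a finite-dimensional space $E$, and let $\sigma>0$. Suppose that $\sum_x\dim Q_xV\ge\sigma\dim V$ for all subspaces $V\subseteq E$. For $B\subseteq\Gamma$, put $K(B)=\bigcap_{x\in B}\ker Q_x$. If $B$ contains each site independently with probability $\alpha$, then
\[
\E\dim K(B)\le(1-\alpha)^\sigma\dim E .
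\]
\end{lemma}

\begin{proof}
Write $k(B)=\dim K(B)$ and $\psi(\alpha)=\E k(B)$. Differentiating the product measure gives
\[
\psi'(\alpha)=\sum_x\E\big[k(B\cup\{x\})-k(B\setminus\{x\})\big].
\]
The bracket is independent of the event $x\notin B$, which has probability $1-\alpha$. Its product with the indicator of that event is $k(B\cup\{x\})-k(B)=-\dim Q_xK(B)$. Therefore
\[
(1-\alpha)\psi'(\alpha)=-\E\sum_x\dim Q_xK(B)\le-\sigma\psi(\alpha).
\]
So $(1-\alpha)^{-\sigma}\psi(\alpha)$ is nonincreasing on $[0,1)$, and $\psi(0)=\dim E$. The case $\alpha=1$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prob}]
Lemma~\ref{lem:decay} with $Q_x=O_x$ gives the bound on $\E\dim\Ncal_j$. Since $1-P_T(\alpha)\le\sum_j\E\dim\Ncal_j$, the lower bound on $P_T(\alpha)$ follows.

Let $V$ attain the minimum in \eqref{eq:sigma}. The left side of \eqref{eq:count} has mean $\alpha\sigma_T\dim V$. By Markov's inequality, \eqref{eq:count} holds for a given $j$ with probability at most $\alpha\sigma_T$. The sets $\Omega_j$ are independent, so $P_T(\alpha)\le(\alpha\sigma_T)^p$.
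\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:threshold}}

By Proposition~\ref{prop:prob} and $1-\alpha\le e^{-\alpha}$,
\begin{equation}\label{eq:suff}
\alpha\ge\frac1{\sigma_T}\log\frac{pN}\varepsilon\quad\Longrightarrow\quad P_T(\alpha)\ge1-\varepsilon .
\end{equation}
For $T\ge q$, Theorem~\ref{thm:reduction} and Proposition~\ref{prop:tau} give
\[
\frac1{\sigma_T}\le\frac1{\tau_{T-q+1}}\le\max\Big\{\beta,\frac{\bar\mu}{T-q+1}\Big\},
\]
which proves (i). Part (ii) follows from \eqref{eq:suff} and Theorem~\ref{thm:short}.

For (iii), note that when $T\ge\nu$ every power of $\M$ is a linear combination of $I,\dots,\M^{T-1}$. Then $\Ncal_j$ is invariant. If it is nonzero, it contains an eigenvector, and this eigenvector vanishes on $\Omega_j$. Apply Lemma~\ref{lem:decay} to the functionals $e_x^*$ on $E_\lambda$, with $\sigma=1/\beta(E_\lambda)$. A union bound gives
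\[
1-P_T(\alpha)\le p\sum_{\lambda\in\Lambda}d_\lambda e^{-\alpha/\beta(E_\lambda)}\le\varepsilon .
\]

Conversely, if $P_T(\alpha)\ge1-\varepsilon$, then Proposition~\ref{prop:prob} gives $\alpha\tau_T\ge\alpha\sigma_T\ge(1-\varepsilon)^{1/p}\ge1-\varepsilon$. Together with \eqref{eq:taubounds}, this completes the proof of the theorem.

The converse is also the lower bound in the corollary. For $T\ge2q$, Theorem~\ref{thm:reduction} gives $\sigma_T\ge\tau_T/2$, and the upper bound follows from \eqref{eq:suff}. If that bound exceeds $1$, it holds because $P_T(1)=1$. \qed

\subsection{Proof of Theorem \ref{thm:gram}}

We need the lower tail of the matrix Chernoff inequality \cite[Theorem 1.1 and Remark 5.3]{Tropp}.

\begin{thm}[Matrix Chernoff inequality]
Let $X_1,\dots,X_L$ be independent positive semidefinite $N\times N$ random matrices with $\|X_l\|\le R$, and let $b=\lambda_{\min}(\sum_l\E X_l)$. For $\eta\in(0,1)$,
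\[
\mathbb P\Big\{\lambda_{\min}\Big(\sum_lX_l\Big)\le(1-\eta)b\Big\}\le Ne^{-\eta^2b/(2R)} .
\]
\end{thm}

The filters come from the following variational problem; compare \cite{BCCT}.

\begin{lemma}\label{lem:scaling}
If $0<\theta<\sigma_T$, there is a positive definite $S\in\C^{N\times N}$ with
\begin{equation}\label{eq:critical}
\sum_xO_x^*(I+O_xSO_x^*)^{-1}O_x=\theta S^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:critical} says that $S$ is a critical point of
\[
\Phi(S)=\sum_x\log\det(I+O_xSO_x^*)-\theta\log\det S .
\]
It suffices to show that $\Phi$ attains its infimum on the positive definite cone. Take a minimizing sequence and write its terms as $S=\sum_{k=1}^Ns_kv_kv_k^*$, with $s_1\ge\dots\ge s_N>0$ and $(v_k)$ orthonormal. After passing to a subsequence, $(v_k)$ converges to an orthonormal basis $(v_k^\infty)$. Put $V_0=\{0\}$ and
\[
V_k=\spn\{v_1^\infty,\dots,v_k^\infty\},\qquad J_x=\{k\in[N]:O_xV_k\ne O_xV_{k-1}\}.
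\]
The vectors $O_xv_k^\infty$, $k\in J_x$, are independent. So there is $c\in(0,1]$ such that, far enough along the sequence, the Gram determinant $\operatorname{Gr}(O_xv_k:k\in J)$ is at least $c$ for all $x$ and all $J\subseteq J_x$. The expansion in principal minors gives
\[
\det(I+O_xSO_x^*)=\sum_{J\subseteq[N]}\operatorname{Gr}(O_xv_k:k\in J)\prod_{k\in J}s_k\ \ge\ c\prod_{k\in J_x}\max\{1,s_k\}.
\]
Let $n_k=\#\{x:k\in J_x\}$. Then $n_1+\dots+n_k=\sum_x\rk_x(V_k,T)\ge\sigma_Tk$ for every $k$. The numbers $\log^+s_k=\max\{0,\log s_k\}$ are nonnegative and nonincreasing, so summation by parts gives $\sum_kn_k\log^+s_k\ge\sigma_T\sum_k\log^+s_k$. Therefore
\[
\Phi(S)\ge N\log c+(\sigma_T-\theta)\sum_k\log^+s_k+\theta\sum_k\log^+(1/s_k).
\]
Since $\Phi$ is bounded above along the sequence, the eigenvalues stay in a compact subset of $(0,\infty)$. A further subsequence converges to a minimizer.
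\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Apply Lemma~\ref{lem:scaling} with $\theta=2\sigma_T/3$, and set $H_x=(I+O_xSO_x^*)^{-1/2}$. Then $\Sigma=\theta S^{-1}\succ0$. Every matrix $B$ satisfies $B^*(I+BB^*)^{-1}B\preceq I$. Taking $B=O_xS^{1/2}$ gives
\[
O_x^*H_x^2O_x\preceq S^{-1}=\Sigma/\theta .
\]
Thus $\Sigma^{-1/2}G^j\Sigma^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $1/\theta$, and its mean is $\alpha I$. By the matrix Chernoff inequality, $G^j\succeq(1-\eta)\alpha\Sigma$ fails with probability at most $N\exp(-\eta^2\alpha\sigma_T/3)\le\varepsilon/p$. A union bound over $j$ proves the Gram estimate.

Finally, $(H_xO_x(\widetilde u-u))_{x\in\Omega_j}$ is the orthogonal projection of $(H_x\zeta_x)_{x\in\Omega_j}$ onto the range of the filtered observation map. Hence $(\widetilde u-u)^*G^j(\widetilde u-u)\le\sum_{x\in\Omega_j}\|H_x\zeta_x\|^2$, and the error bound follows.
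\end{proof}

\subsection{Proof of Proposition \ref{prop:shift}}

The character $\chi_a$ has eigenvalue $e^{2\pi\mathrm iad/N}$, so each eigenvalue occurs $d$ times. Since $\mu=1$, \eqref{eq:normal} gives $\sigma_T=\sigma$.

The sensor at $x$ reads $u(x),u(x+d),\dots,u(x+(T-1)d)$. Thus $\Ncal_j$ is spanned by those $e_y$ for which $\Omega_j$ misses the $\sigma$ distinct sites $y,y-d,\dots,y-(\sigma-1)d$. This proves the formula for $\E\dim\Ncal_j$. Each of the $d$ orbits of $x\mapsto x+d$ contains $\lfloor N/(d\sigma)\rfloor\ge N/(2d\sigma)$ disjoint sets of this form. A recovering mask meets all of them in every lateral slice. By independence,
\[
P_T(\alpha)\le\big(1-(1-\alpha)^\sigma\big)^{pN/(2\sigma)},
\]
which implies the stated bound. \qed

\subsection{Proof of Proposition \ref{prop:generic}}

Necessity follows by counting equations. For sufficiency we exhibit one good choice of the parameters, as in the usual proofs that generic block Krylov matrices are nonsingular (see \cite{CEMMR}). We use the theorem of Horn and Rado \cite{Horn,Rado}.

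\begin{thm}[Rado--Horn]
A finite family of vectors $(c_a)$ can be partitioned into $T$ linearly independent subfamilies, some possibly empty, if and only if $|J|\le T\dim\spn\{c_a:a\in J\}$ for every set $J$ of indices.
\end{thm}

Fix $B\subseteq\Gamma$ with $T|B|\ge N$, and let $c_a$ be the restriction of $\chi_a$ to $B$. Then $\sum_ac_ac_a^*=I$ and $\|c_a\|^2=|B|/N\ge1/T$. For every $J$,
\[
\frac{|J|}T\le\tr\sum_{a\in J}c_ac_a^*\le\dim\spn\{c_a:a\in J\}.
\]
So the family splits into $T$ independent classes. Assign $T$ distinct numbers to the classes, and let $\lambda_a$ be the number assigned to the class of $a$. Suppose that $\sum_az_a\lambda_a^tc_a=0$ for $0\le t<T$. Inverting a Vandermonde matrix shows that the sum of $z_ac_a$ over each class vanishes, so $z=0$.

Therefore some $N\times N$ minor of the observation matrix $(\lambda_a^tc_a)_{t,a}$ is a nonzero polynomial in $(\lambda_a)$. There are finitely many sets $B$, and we exclude the zero set of the product of these polynomials. \qed

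\subsection{Proof of Proposition \ref{prop:delay}}

(i) Split $\Lambda$ into $n$ sets $\Lambda_s$ of size $m$. Choose distinct numbers $c_1,\dots,c_m\notin\Lambda$, and let $C=\operatorname{diag}(c_1,\dots,c_m)$. Let $u_\lambda$ be the unit vector in the direction of $\big((\lambda-c_i)^{-1}\big)_{i\in[m]}$. For each $s$, the vectors $u_\lambda$, $\lambda\in\Lambda_s$, are rescaled columns of a nonsingular Cauchy matrix. So we may define $\widehat A_s$ by $\widehat A_su_\lambda=\lambda u_\lambda$ for $\lambda\in\Lambda_s$. Then $d=1$, $\gamma_{\lambda,\min}=1$, and $\mu=m\max_{\lambda,i}|u_\lambda(i)|^2$. Since $0\notin\Lambda$, this tends to $1$ as all $c_i\to0$. Fix the $c_i$ so that $\mu\le1+\delta$.

The vector $(\widehat A_s-C)u_\lambda=(\lambda I-C)u_\lambda$ is a multiple of $(1,\dots,1)^\top$. Hence $\widehat A_s-C$ has rank at most one. By \eqref{eq:fourier}, $\M=D+Q$, where $D=I_n\otimes C$ is diagonal and $\rank Q\le n$. Let
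\begin{equation}\label{eq:badV}
V=\{u:QD^tu=0\text{ for }0\le t\le T-2\},\qquad\text{so that}\qquad\dim V\ge N-(T-1)\rank Q .
\end{equation}
By induction, $\M^tu=D^tu$ for $u\in V$ and $t<T$. So $O_xu$ is determined by the single number $u(x)$, and $\rk_x(V,T)\le1$ for every $x$. Now \eqref{eq:count} gives $|\Omega_j|\ge\dim V\ge(m-T+1)n$.

(ii) Let $n=2$, take $\widehat A_1$ as above, and put $\widehat A_2=C$. Then $q=m$, the $2m$ eigenvalues are distinct, and $\M=D+Q$ with $\rank Q\le1$. For $T=m$, the space \eqref{eq:badV} has dimension at least $m+1$. Hence $\sigma_m\le2m/(m+1)<2$.

An invariant subspace $Y$ is spanned by $k$ eigenvectors from the first slice, which have full support, and by the vectors $f_2\otimes e_i$ for $i$ in some set $B\subseteq[m]$. At both sites in row $i$, the number $\rho_x(Y)$ equals $k+1$ if $i\in B$, and $k$ otherwise. So $\sum_x\min\{2,\rho_x(Y)\}$ equals $2|B|$ if $k=0$, and is at least $2(m+|B|)$ if $k\ge1$. In both cases it is at least $2(k+|B|)=2\dim Y$. Thus $\tau_2\ge2>\sigma_m$. \qed

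\end{document}
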